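\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Learning the Projection in Compressed Generalized Linear Models: Log-Concavity and Rapid Mixing for Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed Bayesian regression draws its projection matrix in advance, because a posterior over projections appears intractable when predictors are numerous and highly correlated. We show that this posterior can be sampled efficiently in logistic, probit, Poisson and other generalized linear models, whatever the correlations, provided that each row of the projection has a small effect. The Gibbs sampler is an iterated randomized screening, and with $m$ rows it mixes in $m^{1+o(1)}$ steps. The proof rests on a theorem of independent interest: in any dimension, a sum of $m$ independent vectors of norm at most one becomes log-concave after adding Gaussian noise of variance $C\log m$. This variance is of optimal order. So is the resulting condition on effect sizes in logistic regression, which is strictly more demanding than the one for probit regression. For bounded predictors and absolutely summable coefficients, we obtain a data-independent prior whose posterior can be sampled in $n^{3/2+o(1)}p$ operations and contracts at squared Hellinger rate $n^{-1/2}\log n\log p$.
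\end{abstract}

\noindent{\bf Some key words:} Bayesian; Compressed regression; Generalized linear model; Gibbs sampler; Log-concavity; Screening.

\medskip\noindent{\bf Short title}: Learning the Projection

\section{Introduction}\label{sec:1}

Suppose that a binary, count or continuous response is to be predicted from $p$ features using $n\ll p$ observations. When the features are strongly correlated, many sparse models fit about equally well, and it is natural to average over them. \citet{Jiang} showed that Bayesian averaging estimates the conditional density well in generalized linear models (GLMs) with bounded predictors and suitably summable coefficients. The obstacle is computation, since the posterior lives on a huge discrete space and can have well separated modes.

One way around the obstacle is to replace the predictors by $m$ linear combinations. \citet{GD} draw these at random. The targeted random projection (TARP) method of \citet{MD} favors predictors that are marginally correlated with the response. Its authors raise the possibility of estimating the projection, and set it aside as too difficult both computationally and statistically. This choice has a cost: an important predictor can have zero marginal correlation \citep{FanLv}, and marginal screening then treats it as noise.

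There is a growing literature on provably efficient sampling from sparse posteriors; see \citet{YWJ}, \citet{Zhou} and \citet{KSTZ,KSTZ2}. These guarantees use restricted eigenvalue, near-isometry or random design conditions, which limit collinearity. \citet{MB} pursue simultaneous computational and statistical guarantees for neural networks, using a continuous prior for sampling and a discretized prior for the risk bounds.

Guarantees for general designs can also be sought in the theory of spin systems. Rapid mixing is known when the interaction has small operator norm \citep{BB,EKZ,Univ}. For Ising models, \citet{AKV} and \citet{MS} allow in addition one large negative eigenvalue. Recent bounds for antiferromagnetic Ising and Potts models are given by \citet{CW} and \citet{GSZ}. These models have pairwise interactions, while a logistic or Poisson likelihood couples all components at once through a non-quadratic function of $n$ variables. Convex mean-field energies are treated by \citet{CNZ}, with constants that deteriorate at least exponentially in the interaction strength.

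We show that the projection can be learned by ordinary Bayesian updating in GLMs. Let each of its $m$ rows move the vector of linear predictors by at most $b$ in Euclidean norm. With duplicated columns, an operator norm condition requires $mb^2\lesssim1$. To represent a coefficient of order one we need $mb\gtrsim\sqrt n$, so that condition forces $m\gtrsim n$ and leaves no compression. We require only that $b$ be logarithmically small, which permits $m\asymp\sqrt n\log n$. The reason is that the prior on the linear predictors, although discrete, is exactly log-concave after slight Gaussian smoothing. Standard likelihoods are smooth enough to supply that smoothing. We are not aware of a published prior for logistic or Poisson regression that has both a polynomial-time sampler and a contraction guarantee for arbitrarily correlated predictors with $p\gg n$.

Section \ref{sec:2} describes the prior and the sampler. Section \ref{sec:3} states the results on log-concavity, mixing, sharpness and prediction. The paper is theoretical, and its constants are not optimized. All proofs are in the Appendix.

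\section{The Proposed Method}\label{sec:2}

Let $\mathcal D^n$ consist of responses $y_1,\dots,y_n$ and an $n\times p$ design matrix $X_n$. The likelihood depends on the coefficients $\beta$ through the vector $s=X_n\beta$, and is written $L(s)$. Our main example is the canonical GLM with known dispersion,
\begin{equation}\label{eq:glm}
f_\beta(y\mid{\bf x})=\exp\{y\,{\bf x}'\beta-\psi({\bf x}'\beta)+c(y)\}.
\end{equation}
Compression by a matrix $R$ with rows $R_1,\dots,R_m\in\R^p$ restricts the coefficients to $\beta=R'\theta=\sum_l\theta_lR_l$.

{\it Priors.} The pairs $\omega_l=(R_l,\theta_l)$ are independent a priori, and $\omega_l$ has law $\nu_l$ with finite support $\Omega_l$. Write $\nu=\prod_l\nu_l$ and
\[
\xi_l=\theta_lX_nR_l\in\R^n,\qquad S=\sum_{l=1}^m\xi_l=X_n\beta .
\]

\subsection{Choice of the prior on the projection matrix}

With $e_1,\dots,e_p$ the coordinate vectors and $q$ a probability vector, our default is
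\begin{equation}\label{eq:prior}
R_l=\pm e_j\ \text{ with probability }q_j/2\text{ each},\qquad\theta_l=K/m .
\end{equation}
Different rows may select the same predictor, so a coefficient can be as large as $K$ although each row has a small effect. This is a version of the sum of single effects prior of \citet{SuSiE}. The choice $q_j=1/p$ does not involve the data. Our mixing results hold for any $q$, including weights proportional to a power of the absolute marginal correlation, as in TARP.

\subsection{Posterior and Predictive Distribution}

The posterior is $\pi(\omega)\propto\nu(\omega)L\{S(\omega)\}$. The predictive density at a new ${\bf x}$ is the posterior mean of $f_\beta(\cdot\mid{\bf x})$, and is estimated by averaging over posterior draws.

\subsection{Computational Algorithm and Complexity}

We use the random scan Gibbs sampler, whose transition kernel is denoted by $P$. It selects $l$ uniformly and redraws $\omega_l$ from its full conditional. Under (\ref{eq:prior}), an update has three steps.
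\begin{enumerate}
\item Select a row $l$ uniformly and form the offset $S-\xi_l$.
\item For each $j$ and each sign, compute the utility $q_jL\{S-\xi_l\pm(K/m)X_ne_j\}$.
\item Draw one signed predictor with probability proportional to its utility, and place it in row $l$.
\end{enumerate}
Each update is thus a randomized marginal screening given the current fit. In a GLM it costs $O(np)$ arithmetic operations and evaluations of $\psi$, and step 2 can be run in parallel over predictors.

\section{Theory on Computation and Predictive Accuracy}\label{sec:3}

Let $\phi_\tau$ be the $N(0,\tau I)$ density, let $\|\cdot\|$ be the Euclidean norm, and put
\[
\delta_m=\tfrac13(\log2m)^{-1/4}<\tfrac12 .
\]
The design enters the mixing theory through the following assumption, which places no restriction on correlations.

\medskip\noindent{\bf Assumption (A1)} The $\omega_l$ are independent under $\nu$, and $\|\xi_l\|\le b$ for all $l$.

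\paragraph{Log-concavity.} The first result concerns the prior alone.

\begin{theorem}\label{thm:1}
There is an absolute constant $C_0$ such that, if (A1) holds and $\tau\ge C_0b^2\log(2m)$, then
\[
G(z,x)=\E_\nu\Big[\phi_\tau(x-S)\prod_{l=1}^mz_l(\omega_l)^{1/(1+\delta_m)}\Big]
\]
is jointly log-concave in $x\in\R^n$ and $z\in\prod_l(0,\infty)^{\Omega_l}$. In particular, the sum of $S$ and an independent $N(0,\tau I)$ vector has a log-concave density.
\end{theorem}

\begin{remark}
The condition involves neither the dimension $n$ nor the sets $\Omega_l$. Pointwise limits preserve log-concavity, so the last assertion holds for all independent random vectors of norm at most $b$. It is exact, and includes the tails. A one-dimensional precedent is the theorem of \citet{OR} on the log-concavity of high convolution powers of a fixed distribution on the integers.
\end{remark}

\paragraph{Mixing.} Theorem \ref{thm:1} applies to any likelihood that is close to a Gaussian smoothing of a log-concave function.

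\medskip\noindent{\bf Assumption (A2)} There are $\tau>0$ and a log-concave $L_0:\R^n\to[0,\infty)$ such that $1/2\le L(s)/(L_0*\phi_\tau)(s)\le2$ for every possible value $s$ of $S$.

\begin{theorem}\label{thm:2}
Let (A1) and (A2) hold with $\tau\ge C_0b^2\log(2m)$. Then every distribution $\mu$ on $\prod_l\Omega_l$ satisfies
\[
\KL(\mu P\,\|\,\pi)\le\Big(1-\frac1{12\,m^{1+\delta_m}}\Big)\KL(\mu\,\|\,\pi).
\]
Let $\Lambda\ge1$ bound the range of $\log L(S)$. Started from the prior, the sampler is within total variation distance $\alpha$ of $\pi$ after $\lceil12\,m^{1+\delta_m}\log(\Lambda/\alpha^2)\rceil$ updates.
\end{theorem}

\begin{remark}
The function $L_0$ need not be smooth or factorize over observations. Probit regression satisfies (A2) with $\tau=1$ and $L_0$ the indicator of an orthant. Multivariate probit models satisfy it with $\tau$ equal to half the least eigenvalue of the latent covariance matrix. Normal linear regression satisfies it with $\tau=\sigma^2/2$.
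\end{remark}

Logistic and Poisson likelihoods have no Gaussian factor. For them we use analyticity.

\medskip\noindent{\bf Assumption (A3)} The likelihood is $L(s)\propto\prod_i\exp\{y_is_i-\psi(s_i)\}$, and the coordinates of $S$ lie in an interval $I$, possibly unbounded. There are $A\ge1$ and $\rho\in(0,1]$ such that $\psi$ is real on $I_\rho=I+[-\rho,\rho]$, is analytic on a neighborhood of $\{s+z:s\in I_\rho,\ z\in\mathbb C,\ |z|\le\rho\}$, and satisfies there
\[
|\psi'(s+z)|\le A,\qquad|\psi''(s+z)|\le A\,\psi''(s).
\]

\begin{theorem}\label{thm:3}
Let (A1) and (A3) hold. There is $c>0$, depending only on $A$ and $\rho$, such that the conclusions of Theorem \ref{thm:2} hold for every response vector whenever
\[
b^2\le\frac{c}{\log(2n)\log(2m)} .
\]
\end{theorem}

\begin{remark}\label{rm:A3}
Logistic regression satisfies (A3) with $I=\R$ and $\rho=1$. Indeed, $|\psi'|\le1$ on the strip, $\psi''(z)=\{2\cosh(z/2)\}^{-2}$, and $|\cosh(u+iv)|\ge\cosh u\cos v$. Every canonical GLM with $\psi$ finite on $\R$ and $\psi''>0$ satisfies (A3) on every compact $I$. This is because $e^\psi$ is entire and has no zeros near $I$, while $\psi''$ is bounded below on compact intervals.
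\end{remark}

\begin{remark}
The proofs use only that $\xi_l$ is a function of $\omega_l$, so the rows may be replaced by trees or neurons. Another example is an equally weighted mixture with $m$ atoms, each having a finitely supported prior, and a kernel bounded between two positive constants. Here $S_i$ is the mixture density at the $i$th observation, $\psi=-\log$, $y_i=0$ and $b=O(\sqrt n/m)$. Updating one atom at a time therefore mixes rapidly for every dataset once $m\ge C\sqrt n\log n$.
\end{remark}

\paragraph{Sharpness.} The admissible effect size really does depend on the smoothness of the likelihood.

\begin{theorem}\label{thm:4}
Let $M$ be a sufficiently large odd integer.
\begin{enumerate}
\item[(a)] The sum of $M$ independent variables uniform on $\{\pm1/2\}$ and an independent $N\{0,(\log M)/(8\pi^2)\}$ variable is not log-concave.
\item[(b)] Let $m=M^2+2\lceil\sqrt M\rceil$. In each model below there are data with $n\le2M$, a prior satisfying (A1) and a starting distribution such that the sampler stays at total variation distance at least $1/4$ from $\pi$ for $\exp(m^{1/3})/12$ updates:
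\[
\begin{array}{ll}
\text{normal linear regression,}&b\asymp(\log m)^{-1/2};\\
\text{logistic regression,}&b\asymp(\log m)^{-1};\\
\text{linear regression with Laplace errors,}&b\asymp m^{-1/16}.
\end{array}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions of Theorems \ref{thm:1} and \ref{thm:2} are thus optimal up to constants, and so is that of Theorem \ref{thm:3} when $\log n\asymp\log m$. On the data of the logistic example, replacing the logit link by the probit link makes the sampler mix in $m^{1+o(1)}$ updates. The Laplace example shows that log-concavity of the likelihood alone is not enough.
\end{remark}

\paragraph{Prediction.} We now take the observations to be independent and identically distributed, with bounded predictors and summable coefficients as in \citet{MD}. Accuracy is measured by the Hellinger distance,
\[
d_H^2(\beta,\beta_0)=\E_{\bf x}\int\big\{f_\beta(y\mid{\bf x})^{1/2}-f_{\beta_0}(y\mid{\bf x})^{1/2}\big\}^2\,dy,
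\]
where $dy$ denotes the dominating measure.

\begin{theorem}\label{thm:5}
Let the data follow (\ref{eq:glm}) with $\psi$ finite on $\R$, $\psi''>0$, $|x_j|\le1$ and $\sum_j|\beta_{0j}|\le K$. Use the prior (\ref{eq:prior}) with $q_j=1/p$ and $m=\lceil C\sqrt n\log n\rceil$, where $n\ge2$ and $C$ is a large constant depending only on $\psi$ and $K$. Put $\varepsilon_n^2=8m\log(2p)/n$.
\begin{enumerate}
\item[(a)] For every distribution of the predictors,
\[
P_{\beta_0}\Big[\pi\{d_H(\beta,\beta_0)>\varepsilon_n\mid\mathcal D^n\}>e^{-n\varepsilon_n^2/4}\Big]\le2e^{-n\varepsilon_n^2/8}.
\]
\item[(b)] For every dataset with $|x_{ij}|\le1$, a draw within total variation distance $\alpha$ of the posterior costs $n^{3/2+o(1)}\,p\,\log\{(n+\sum_i|y_i|)/\alpha\}$ operations.
\end{enumerate}
\end{theorem}

\begin{remark}
No condition on marginal correlations or eigenvalues is needed. In the normal model with $p\ge n$ and $\log p\le n$, the minimax squared prediction error over this class has order $(n^{-1}\log p)^{1/2}$ \citep{Tsy}. Our rate is larger by a factor of order $\log n\,(\log p)^{1/2}$, and gives consistency when $\log p=o(\sqrt n/\log n)$. We do not claim the exact minimax rate.
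\end{remark}

\section{Appendix}

The letters $C$ and $c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

Theorem \ref{thm:1} is proved by alternating two steps. Doubling the number of summands worsens two inequalities by bounded factors (Lemma \ref{lm:double}). Adding a constant amount of Gaussian variance restores them (Lemma \ref{lm:smooth}). The first step adapts the trickle-down argument of \citet{Opp}. The second conditions on a Gaussian observation, as in \citet{Eldan} and \citet{BB}, and then uses an approximate integration by parts. \citet{MS} use Stein's method for a related purpose in the rank-one case.

\medskip\noindent{\bf Some Useful Results}

\begin{lemma}\label{lm:known}
(a) If $F(z,x)$ is jointly log-concave, then $\int F(z,x)\,dx$ is log-concave in $z$.

(b) Let $Y$ have density $e^{-U}$ with $\nabla^2U\succeq\gamma^{-2}I$. Then $\var\chi(Y)\le\gamma^2\E\|\nabla\chi(Y)\|^2$ for smooth $\chi$, and $\E e^{\chi(Y)-\E\chi(Y)}\le e^{\gamma^2\lambda^2/2}$ for $\lambda$-Lipschitz $\chi$.
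\end{lemma}
\noindent Part (a) is due to \citet{Prekopa}. For (b), see \citet[Chapters 4 and 5]{BGL}.

\medskip
A {\it system} of size $m$ and level $t$ consists of finite sets $\Omega_l$, positive weights $\nu_l$ and maps $\xi_l:\Omega_l\to\R^n$ with $\|\xi_l\|\le1$, for $l\le m$. Until the end of the proof of Theorem \ref{thm:1}, $\pi$ denotes its law
\[
\pi(\omega)\propto\nu(\omega)e^{-\|S\|^2/(2t)},
\]
with marginals $\pi_l$. Moments refer to this law unless another is specified. Define
\[
V(x)=-\log\sum_\omega\nu(\omega)e^{-\|S-x\|^2/(2t)},\qquad H=\nabla^2V(0)=\frac It-\frac{\cov(S)}{t^2}.
\]
Replacing $S$ by $S-x$ in $\pi$ only changes the weights $\nu_l$. Hence $\nabla^2V(x)$ is the matrix $H$ of another system. Likewise, conditioning on some coordinates gives a smaller system of the same level.

For tuples $f=(f_l)$ of functions $f_l:\Omega_l\to\R$, taken modulo constants, put $\ip fg=\sum_l\cov(f_l,g_l)$ and $|f|^2=\ip ff$. For $w\in\R^n$ let $Bw=(w'\xi_l)_l$. The adjoint is $B^*g=\sum_l\cov(g_l,\xi_l)$. To a pair $(f,w)$ we attach
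\[
\Phi=\sum_lf_l+\frac{w'S}t,\quad Q(f,w)=\var\Phi-\frac{\|w\|^2}t,\quad h_l=\E(\Phi\mid\omega_l),\quad\zeta=\frac{\cov(\Phi,S)-w}t .
\]
The two inequalities to be propagated are
\begin{align*}
\mathsf C(\eta):&\quad Q(f,w)\le\eta|f|^2\quad\text{for all }f,w,\\
\mathsf F(W):&\quad(B^*g)'H(B^*g)\le W|g|^2\quad\text{for all }g.
\end{align*}
The first expresses joint log-concavity. The second says that $V$ is flat in directions in which the summands have large total variance. We write $\mathsf P(m,t;\eta,W)$ if both hold for all systems of size at most $m$ and level $t$. Both are invariant under $(\xi,t)\mapsto(\lambda\xi,\lambda^2t)$, so $\mathsf P$ at one level implies $\mathsf P$ at every higher level.

\begin{lemma}\label{lm:cs}
Let a system satisfy $\mathsf C(\eta)$, and put $D=\eta|f|^2-Q(f,w)$.
\begin{enumerate}
\item[(a)] We have $|\eta f-h|^2\le\eta D$ and $t\|\zeta\|^2\le D$. Under $\mathsf F(W)$, also $|B\zeta|^2\le WD$.
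\item[(b)] We have $0\prec H\preceq I/t$.
\item[(c)] Suppose that some $\Omega_l$ has at least two points and that $\eta$ is the least valid constant. Then $\eta\ge1$, and some pair has $|f|=1$, $Q(f,w)=\eta$, $h=\eta f$ and $\cov(\Phi,S)=w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quadratic form $D$ is nonnegative. Its bilinear form at $(f,w)$ and $(g,\tilde w)$ equals $\ip{\eta f-h}g-\zeta'\tilde w$. Also $D(g,0)\le\eta|g|^2$ and $D(0,\tilde w)=\tilde w'H\tilde w\le\|\tilde w\|^2/t$. Apply the Cauchy--Schwarz inequality with the test pairs $(\eta f-h,0)$, $(0,\zeta)$ and $(0,B^*B\zeta)$ to get (a).

For (b), take $w\ne0$ and $f=sBw/t$. Then $(1+s)^2\var(w'S/t)\le\|w\|^2/t+O(s^2)$. A small $s>0$ gives $w'Hw>0$.

For (c), a tuple with one nonzero component and $w=0$ shows that $\eta\ge1$. By (b), $\max_wQ(f,w)$ is attained and is a quadratic form in $f$. It attains its maximum $\eta$ on $|f|=1$. At the maximizer $D=0$, and (a) gives the remaining claims.
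\end{proof}

Systems in which every $\Omega_l$ is a single point satisfy both inequalities trivially, and we ignore them when using part (c).

\begin{lemma}\label{lm:double}
If $m\ge8$ and $t\ge256$, then $\mathsf P(m,t;9/8,3)$ implies $\mathsf P(2m,t;2,8)$.
\end{lemma}

\begin{proof}
{\it Checking $\mathsf C(2)$.} Put $\epsilon_m=1/8$ and $\epsilon_k=\epsilon_{k-1}(k-1)/(k-3)$ for $m<k\le2m$. Then
\[
\epsilon_k\le\epsilon_{2m}=\frac{2(2m-1)}{8(m-2)}\le\frac58 .
\]
We show by induction that systems of size $k$ satisfy $\mathsf C(1+\epsilon_k)$.

First suppose that such a system satisfies $\mathsf C(2)$. Let $\eta=1+\epsilon\le2$ be its least constant, and take the pair in Lemma \ref{lm:cs}(c). Condition on $\omega_l$ and use the induction hypothesis, together with $\E\var(f_j\mid\omega_l)\le\var f_j$. This gives
\[
\eta=\E\var(\Phi\mid\omega_l)-\|w\|^2/t+\var h_l\le(1+\epsilon_{k-1})(1-\var f_l)+\eta^2\var f_l .
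\]
Summing over $l$ gives $k\eta\le(1+\epsilon_{k-1})(k-1)+\eta^2$, that is, $\epsilon(k-2-\epsilon)\le\epsilon_{k-1}(k-1)$. Since $\epsilon\le1$, we get $\epsilon\le\epsilon_k$.

To remove the supposition, replace every $\xi_l$ by $\lambda\xi_l$, with $\lambda\in[0,1]$. The set of $\lambda$ at which $\mathsf C(2)$ holds is closed. It contains $0$, where $\pi$ is a product measure. At each of its points $\mathsf C(13/8)$ holds and $H\succ0$, so the form $2|f|^2-Q(f,w)$ is positive definite. The set is therefore also open, and equals $[0,1]$.

\smallskip
{\it Checking $\mathsf F(8)$.} We first show that for every $l$ and $a\in\Omega_l$,
\begin{equation}\label{eq:inverse}
\E\{\pi_l(a)/\pi(\omega_l=a\mid\omega_{-l})\}\le e^{8/t}.
\end{equation}
Let $V_-$ be the function $V$ of the system without coordinate $l$. For $a_1,a_2\in\Omega_l$, put $d_j=\xi_l(a_j)-\xi_l(a)$ and $x=-\xi_l(a)$. The left side of (\ref{eq:inverse}) is
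\[
\pi_l(a)\sum_{a_1,a_2}\sum_{\omega_{-l}}\frac{\pi(a_1,\omega_{-l})\,\pi(a_2,\omega_{-l})}{\pi(a,\omega_{-l})}.
\]
By the identity $\|s+d_1\|^2+\|s+d_2\|^2-\|s\|^2=\|s+d_1+d_2\|^2-2d_1'd_2$, this equals
\[
\sum_{a_1,a_2}\pi_l(a_1)\pi_l(a_2)\exp\Big\{\frac{d_1'd_2}t+V_-(x-d_1)+V_-(x-d_2)-V_-(x)-V_-(x-d_1-d_2)\Big\}.
\]
Now $\|d_j\|\le2$, and $0\preceq\nabla^2V_-\preceq I/t$ by the first part. This proves (\ref{eq:inverse}).

Split the coordinates into sets $J_1,J_2$ of size at most $m$. Take $g$ centered, and write $B^*g=w_1+w_2$ according to this split. Let $H_1$ be the matrix of the system conditioned on $\omega_{J_2}$. The law of total covariance gives $H\preceq\E H_1$. For $l\in J_1$, the functions
\[
\tilde g_l(a)=g_l(a)\,\pi_l(a)/\pi(\omega_l=a\mid\omega_{J_2})
\]
are conditionally centered, and $\sum_{l\in J_1}\cov(\tilde g_l,\xi_l\mid\omega_{J_2})=w_1$. By Jensen's inequality, (\ref{eq:inverse}) remains true with $\omega_{J_2}$ in place of $\omega_{-l}$. Hence $\mathsf F(3)$ gives
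\[
w_1'Hw_1\le3\sum_{l\in J_1}\E\tilde g_l^2\le3e^{8/t}\sum_{l\in J_1}\var g_l .
\]
The same holds for $w_2$. Since $H\succeq0$, we conclude that $(B^*g)'H(B^*g)\le6e^{8/t}|g|^2\le8|g|^2$.
\end{proof}

\begin{lemma}\label{lm:smooth}
Let $\gamma\ge1$, $t_0\ge2\gamma^2$ and $\kappa=1/\gamma+\gamma/\sqrt{t_0}$. Then $\mathsf P(m,t_0;2,8)$ implies
\[
\mathsf P\big(m,\ t_0+\gamma^2;\ 1+C\kappa,\ (\sqrt2+C\kappa)^2\big).
\]
\end{lemma}

\begin{proof}
Fix a system of size at most $m$ and level $t=t_0+\gamma^2$. It satisfies $\mathsf C(2)$, since $t\ge t_0$.

\smallskip
{\it Conditioning on a Gaussian observation.} Let $\omega\sim\pi$, let $Z$ be an independent standard normal vector, and put
\[
Y=(\gamma^2/t)S+\sqrt v\,Z,\qquad v=\gamma^2t_0/t\in[\gamma^2/2,\gamma^2].
\]
The joint density of $(\omega,Y)$ at $(\omega,x)$ is proportional to
\[
\nu(\omega)\exp\{-\|S-x\|^2/(2t_0)-\|x\|^2/(2\gamma^2)\}.
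\]
Given $Y=x$ we thus have a system of level $t_0$, whose quantities carry a subscript $x$. Let $V_0$ be the function $V$ at level $t_0$. Then $Y$ has density proportional to $\exp\{-V_0(x)-\|x\|^2/(2\gamma^2)\}$. Since $V_0$ is convex, Lemma \ref{lm:known}(b) applies to $Y$.

For a pair $(f,w)$ define
\[
\Psi=\sum_lf_l+\frac{w'(S-Y)}{t_0},\quad u(x)=\E(\Psi\mid Y=x),\quad r_l(a,x)=\E(\Psi\mid\omega_l=a,Y=x)-u(x).
\]
Direct calculation gives $\E(\Psi\mid\omega)=\Phi$, $\var(\Psi\mid\omega)=\|w\|^2(1/t_0-1/t)$ and $\nabla u(x)=\zeta_x$. Decomposing $\var\Psi$ once by $\omega$ and once by $Y$ gives
\begin{equation}\label{eq:Q}
Q(f,w)=\E Q_Y(f,w)+\var u(Y).
\end{equation}
Put $\bar D=\E\{2|f|_Y^2-Q_Y(f,w)\}$, and note that $\E|f|_Y^2\le|f|^2$. Lemmas \ref{lm:cs}(a) and \ref{lm:known}(b) yield
\begin{equation}\label{eq:apriori}
\sum_l\E r_l(\omega_l,Y)^2\le8|f|^2+4\bar D,\qquad\E|B_Y\zeta_Y|_Y^2\le8\bar D,\qquad\var u(Y)\le\frac{\gamma^2\bar D}{t_0}.
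\end{equation}

\smallskip
{\it Approximate integration by parts.} With $\bar\zeta=\E\nabla u(Y)$, we claim that
\begin{equation}\label{eq:stein}
|h-f+B\bar\zeta|\le C\kappa\,(|f|^2+\bar D)^{1/2}.
\end{equation}
Fix $l$, and let $\lambda_a(x)=\mathrm{pr}(\omega_l=a\mid Y=x)/\pi_l(a)$. The conditional probability here is proportional to $\nu_l(a)\exp[-V_-\{x-\xi_l(a)\}]$, where $V_-$ now refers to level $t_0$. Since $\nabla V_-$ is $(1/t_0)$-Lipschitz, $\log\lambda_a$ has Lipschitz constant at most $2/t_0\le\gamma^{-2}$. By Lemma \ref{lm:known}(b), $\log\lambda_a(Y)$ is sub-Gaussian with variance parameter $\gamma^{-2}$. As $\E\lambda_a(Y)=1$, the mean of $\log\lambda_a(Y)$ lies in $[-\gamma^{-2}/2,0]$. Writing $\|\cdot\|_k$ for the $L^k$ norm under the law of $Y$, we obtain
\[
\|\lambda_a-1\|_4\le C/\gamma,\qquad\|1/\lambda_a\|_4\le C .
\]
For $\|d\|\le2$, a shift of the Gaussian vector $Z$ gives
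\[
\E\chi(Y+d)=\E\big[\chi(Y)\exp\{d'Z/\sqrt v-\|d\|^2/(2v)\}\big].
\]
The exponential factor is also within $C/\gamma$ of one in $L^4$. H\"older's inequality therefore gives, for any $\chi$ and any $a,\tilde a\in\Omega_l$,
\begin{gather}
|\E\chi(Y+d)-\E\chi(Y)|+|\E\{\chi(Y)\mid\omega_l=a\}-\E\chi(Y)|\le(C/\gamma)\|\chi\|_{4/3},\label{eq:shift}\\
\|\chi\|_{4/3}^2\le C\,\E(\lambda_a\chi^2),\qquad\|\chi\|_{4/3}^2\le C\,\E(\lambda_a\lambda_{\tilde a}\chi^2).\label{eq:holder}
\end{gather}

The quantity $\E(\Psi\mid\omega_l=a,Y=x)-f_l(a)$ depends on $(a,x)$ only through $x-\xi_l(a)$. With $d=\xi_l(\tilde a)-\xi_l(a)$, this gives the exact identity
\[
\int_0^1d'\nabla u(x+sd)\,ds+r_l(\tilde a,x+d)-r_l(a,x)=f_l(\tilde a)-f_l(a).
\]
Define $\bar r_l(a)=\E\{r_l(a,Y)\mid\omega_l=a\}$ and $\Delta_l=\bar r_l-f_l+\bar\zeta'\xi_l$. Integrate the identity against the marginal law of $Y$, and apply (\ref{eq:shift}) to each term on its left. The result is
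\[
|\Delta_l(\tilde a)-\Delta_l(a)|\le(C/\gamma)\big\{\|d'\nabla u\|_{4/3}+\|r_l(\tilde a,\cdot)\|_{4/3}+\|r_l(a,\cdot)\|_{4/3}\big\}.
\]
Square this, apply (\ref{eq:holder}), and average over independent $a,\tilde a\sim\pi_l$. For the first term, use
\[
\sum_{a,\tilde a}\pi_l(a)\pi_l(\tilde a)\lambda_a(x)\lambda_{\tilde a}(x)(d'\zeta_x)^2=2\var_x(\zeta_x'\xi_l).
\]
Summing over $l$ and using (\ref{eq:apriori}), we find
\[
|\Delta|^2\le\frac C{\gamma^2}\Big\{\E|B_Y\zeta_Y|_Y^2+\sum_l\E r_l(\omega_l,Y)^2\Big\}\le\frac C{\gamma^2}(|f|^2+\bar D).
\]
Finally, $g=h-\bar r$ has components $g_l=\E\{u(Y)\mid\omega_l\}$. By $\mathsf C(2)$,
\[
|g|^2=\cov\Big\{u(Y),\sum_lg_l\Big\}\le\{2\var u(Y)\}^{1/2}|g|,
\]
so $|g|^2\le2\gamma^2\bar D/t_0$. As $h-f+B\bar\zeta=\Delta+g$, the claim (\ref{eq:stein}) follows.

\smallskip
{\it Improving $\mathsf C$.} Let $\eta\in[1,2]$ be the least constant, and take the pair in Lemma \ref{lm:cs}(c). By (\ref{eq:Q}) and (\ref{eq:apriori}), $\bar D\le2-\eta+\bar D/2$, so $\bar D\le2$. Also $\eta B^*f=B^*h=\cov(\Phi,S)=w$. Pairing the tuple in (\ref{eq:stein}) with $f$ therefore gives
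\begin{equation}\label{eq:eta}
\eta-1+w'\bar\zeta/\eta\le C\kappa .
\end{equation}
The vector $w$ may be very large, so $w'\bar\zeta$ needs a separate argument. Conditioning on $\omega$ shows that
\[
\cov\{u(Y),Y\}=\cov(\Psi,Y)=(\gamma^2/t)\cov(\Phi,S)-(v/t_0)w=0 .
\]
Integration by parts against the density of $Y$ then gives $\bar\zeta=\cov\{u(Y),\nabla V_0(Y)\}$. Let $u_0$ be the function $u$ for the pair $(f,0)$, for which $\bar D\le2$ as well. Since $\nabla V_0(x)=\E(x-S\mid Y=x)/t_0$, we have $w'\nabla V_0=u_0-u$. By (\ref{eq:apriori}),
\[
|w'\bar\zeta|=|\cov\{u(Y),u_0(Y)-u(Y)\}|\le4\gamma^2/t_0\le4\kappa .
\]
With (\ref{eq:eta}), this gives $\eta\le1+C\kappa$.

\smallskip
{\it Improving $\mathsf F$.} Take $f=0$ and any $w$, and put $\bar H=\E H_Y$. Then $\bar D=w'\bar Hw$ and $\bar\zeta=-\bar Hw$, while (\ref{eq:Q}) gives $w'Hw\le\bar D$. Lemma \ref{lm:cs}(a) at level $t$ gives $|h|^2\le2w'Hw\le2\bar D$. By (\ref{eq:stein}),
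\[
|B\bar Hw|\le(\sqrt2+C\kappa)\bar D^{1/2}.
\]
If $w=B^*g$, then $\bar D=\ip g{B\bar Hw}\le(\sqrt2+C\kappa)|g|\bar D^{1/2}$. Hence $w'Hw\le\bar D\le(\sqrt2+C\kappa)^2|g|^2$.
\end{proof}

\begin{lemma}\label{lm:deconv}
Let $\psi$ be as in (A3), and put $\ell=e^{-\psi}$. For $\tau\le c$ there is a log-concave $\ell_0$ on $\R$ such that
\[
|(\ell_0*\phi_\tau)(s)/\ell(s)-1|\le Ce^{-\rho^2/(4\tau)}\qquad(s\in I).
\]
Here $c$ and $C$ depend only on $A$ and $\rho$.
\end{lemma}

\begin{proof}
Let $U_1,U_2$ be independent $N(0,\tau)$ variables. Define
\[
\ell_0(s)=\E\{\ell(s+iU_2);\ |U_2|\le\rho\}\quad(s\in I_\rho),
\]
and $\ell_0=0$ elsewhere. This function is real, by the symmetry of $U_2$. On $I_\rho$ write $\ell_0=\ell\chi$, where $\chi(s)=\E(e^{g(s)};|U_2|\le\rho)$ and $g(s)=\psi(s)-\psi(s+iU_2)$. When $|U_2|\le\rho$, (A3) gives
\[
|g|\le A|U_2|,\qquad|g'|\le A|U_2|\psi''(s),\qquad|g''|\le2A|U_2|\psi''(s)/\rho,
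\]
the last by the Schwarz lemma. Cauchy's estimate gives $\psi''(s)\le A/\rho$. It follows that $|\chi-1|\le C\sqrt\tau$ and $|\chi''|\le C\sqrt\tau\,\psi''$. For small $\tau$, therefore, $\chi\ge1/2$ and $(\log\chi)''\le\chi''/\chi\le\psi''$. So $\ell_0$ is log-concave.

For $s\in I$,
\[
(\ell_0*\phi_\tau)(s)=\E\{\ell(s+U_1+iU_2);\ |U_2|\le\rho,\ s+U_1\in I_\rho\}.
\]
This region contains the disc $|U_1+iU_2|\le\rho$. By the mean value property, the disc contributes exactly $\ell(s)\{1-e^{-\rho^2/(2\tau)}\}$. On the rest of the region, the integrand has modulus at most $\ell(s)e^{A(|U_1|+\rho)}$. By the Cauchy--Schwarz inequality, that part contributes at most $C\ell(s)e^{-\rho^2/(4\tau)}$.
\end{proof}

\medskip\noindent{\bf Proofs of the Theorems}

\begin{proof}[\bf Proof of Theorem \ref{thm:1}]
By rescaling we may take $b=1$ and $\tau=t\ge C_0\log(2m)$.

First, $\mathsf P(8,256;2,8)$ holds. For such a system $\|S\|\le8$, so the density of $\pi$ relative to the normalized product measure $\nu$ lies between $e^{-1/8}$ and $e^{1/8}$. Hence $\var(\sum_lf_l)\le e^{1/4}|f|^2$, and
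\[
\var\Phi\le\tfrac32e^{1/4}|f|^2+3\cdot64\|w\|^2/256^2\le2|f|^2+\|w\|^2/256 .
\]
Also $\mathsf F(8)$ follows from $\|B^*g\|^2\le8|g|^2$ and $H\preceq I$.

Choose absolute constants $\gamma_0\ge1$ and then $t_1\ge\max(256,2\gamma_0^2)$ so that Lemma \ref{lm:smooth}, with $\gamma=\gamma_0$ and any $t_0\ge t_1$, gives constants at most $9/8$ and $3$. Alternating Lemmas \ref{lm:smooth} and \ref{lm:double} yields
\[
\mathsf P(8\cdot2^j,\ t_1+j\gamma_0^2;\ 2,\ 8)\qquad(j=0,1,\dots).
\]
For large $C_0$ this implies $\mathsf P(m,t-\sqrt t;2,8)$. One more application of Lemma \ref{lm:smooth}, with $\gamma^2=\sqrt t$, gives $\mathsf C(1+Ct^{-1/4})$ for all systems of size $m$ and level $t$. For large $C_0$ they therefore satisfy $\mathsf C(\eta)$ with $\eta=1+\delta_m$.

Fix $(z,x)$, and consider the system whose law is proportional to the summand of $G(z,x)$. Along the line with components $z_l(1+sg_l)$ and $x+sw$, the second derivative of $\log G$ at $s=0$ is
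\[
Q(g/\eta,w)-\eta^{-1}\sum_l\E g_l^2\le\eta^{-1}\sum_l(\var g_l-\E g_l^2)\le0 .
\]
Thus $G$ is log-concave. Taking $z\equiv1$ gives the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:2}]
First suppose that $L=L_0*\phi_\tau$, and put $\eta=1+\delta_m$. By Theorem \ref{thm:1}, $G(z,x)L_0(x)$ is jointly log-concave. Integrating over $x$ and using Lemma \ref{lm:known}(a) shows that
\[
F(z)=\log\E_\pi\prod_lz_l(\omega_l)^{1/\eta}
\]
is concave. We now follow the entropic independence argument of \citet{EI}. The tangent plane at $z\equiv1$ gives $F(z)\le\eta^{-1}\sum_l(\E_\pi z_l-1)$, and this extends to $z\ge0$ by continuity. For $z_l=\mu_l/\pi_l$ we get $F(z)\le0$. The variational formula for relative entropy then gives
\begin{equation}\label{eq:EI}
\sum_l\KL(\mu_l\,\|\,\pi_l)\le\eta\KL(\mu\,\|\,\pi).
\end{equation}
Conditioning on some rows translates $L_0$ and reduces the number of rows. Adding rows with $\xi_l=0$ restores that number to $m$. So (\ref{eq:EI}) holds for all conditional posteriors, with the same $\eta$.

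For a set $J$ of rows, let $\mathcal K(J)=\E_\mu\KL\{\mu(\cdot\mid\omega_{J^c})\,\|\,\pi(\cdot\mid\omega_{J^c})\}$. The chain rule and (\ref{eq:EI}) give $\sum_{l\in J}\{\mathcal K(J)-\mathcal K(J\setminus\{l\})\}\le\eta\mathcal K(J)$. Removing uniformly chosen rows one at a time, we obtain
\begin{equation}\label{eq:AT}
\frac1m\sum_l\mathcal K(\{l\})\ge\KL(\mu\,\|\,\pi)\prod_{k=2}^m\Big(1-\frac\eta k\Big)\ge\frac{\KL(\mu\,\|\,\pi)}{3m^{1+\delta_m}} .
\end{equation}
For the last step, the product equals $m^{-1}\prod_{k<m}(1-\delta_m/k)$, and $1-s\ge e^{-s-s^2}$ on $[0,1/2]$.

For general $L$ we use the perturbation argument of \citet{HS}. With $g=\mu/\pi$, both $\KL(\mu\,\|\,\pi)$ and $\mathcal K(\{l\})$ have the form $\inf_a\E_\pi\{g\log(g/a)-g+a\}$. The infimum is over positive constants in the first case and positive functions of $\omega_{-l}$ in the second. In this form (\ref{eq:AT}) is homogeneous in $g$, and the integrands are nonnegative. By (A2), passing from $L_0*\phi_\tau$ to $L$ multiplies $\pi$ by a function whose maximum is at most four times its minimum. So (\ref{eq:AT}) holds with $12$ in place of $3$.

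Updating row $l$ reduces $\KL(\mu\,\|\,\pi)$ by exactly $\mathcal K(\{l\})$. Convexity of relative entropy now gives the contraction. The mixing bound follows from Pinsker's inequality and $\KL(\nu\,\|\,\pi)=\log\E_\nu L-\E_\nu\log L\le\Lambda$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:3}]
Apply Lemma \ref{lm:deconv} with $\tau=c_1/\log(2n)$, where $c_1=c_1(A,\rho)$ is small enough that the relative error is at most $1/(2n)$. Completing the square shows that $e^{ys}(\ell_0*\phi_\tau)(s)$ is a constant multiple of $(\ell_y*\phi_\tau)(s)$, where $\ell_y(x)=e^{yx}\ell_0(x-\tau y)$ is log-concave. Thus (A2) holds with $L_0(x)$ a multiple of $\prod_i\ell_{y_i}(x_i)$. Theorem \ref{thm:2} applies with $c=c_1/C_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:4}]
Let $g$ be the standard normal, logistic or Laplace density. Its characteristic function $\hat g(u)$ is $e^{-u^2/2}$, $\pi u/\sinh(\pi u)$ or $1/(1+u^2)$, and is positive and decreasing for $u>0$. Define $b$ by $\hat g(2\pi/b)=M^{-1/4}$. This gives $b^2=8\pi^2/\log M$, $b\asymp1/\log M$ and $b\asymp M^{-1/8}$, respectively.

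Let $N$ be a sum of $M$ independent variables uniform on $\{\pm1/2\}$. For $k\in\mathbb Z+1/2$, put $a_k=\mathrm{pr}(N=k)/\mathrm{pr}(N=1/2)$. Multiplying ratios of successive binomial coefficients shows that $1-2k^2/M\le a_k\le1$. Define
\[
W(z)=b\sum_{k\in\mathbb Z+1/2}a_k\,g\{b(k-z)\}.
\]
If every $a_k$ is replaced by one, Poisson summation turns this into
\[
1+2\sum_{j\ge1}\hat g(2\pi j/b)\cos\{2\pi j(z-1/2)\}.
\]
At $z=0$ the series alternates, and its value is at most one. At $z=\pm1/2$ its value is at least $1+2M^{-1/4}$. Restoring the $a_k$ lowers the value by at most $C/(Mb^2)=O(M^{-3/4})$. For large $M$, therefore,
\begin{equation}\label{eq:ripple}
W(0)\le1,\qquad W(\pm1/2)\ge1+M^{-1/4}.
\end{equation}
In the normal case, $W$ is proportional to the density in (a), which proves (a).

For (b), take $p=m$, $\theta_l=1$ and $R_l$ uniform on $\{\pm e_l\}$. Divide the predictors into $M$ groups of size $M$, together with $r=2\lceil\sqrt M\rceil$ shared predictors. In the linear models, each group has one observation, with response zero. In the logistic model, each group has two observations, with responses zero and one. A predictor in a group equals $b/2$ on that group's observations and zero elsewhere. A shared predictor equals $-b/(2r)$ on every observation. Then (A1) holds.

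Let $N_j$ be half the sum of the signs in group $j$, and let $z$ be the sum of the shared signs divided by $2r$. The likelihood is $\prod_jg\{b(N_j-z)\}$. The posterior of $z$ is thus proportional to its prior times $W(z)^M$. The value $z=1/2$ has prior mass $2^{-r}$, so (\ref{eq:ripple}) gives
\[
\pi(z=0)\le2^r(1+M^{-1/4})^{-M}\le\exp(-m^{1/3})
\]
for large $M$. By symmetry, $1/3\le\pi(z>0)\le1/2$. Since $z\in r^{-1}\mathbb Z$ and an update moves it by at most $1/r$, it cannot change sign without visiting zero.

Start from $\pi(\cdot\mid z>0)$. The law of the chain is at most $3\pi$ at all times, so it visits $z=0$ within $T$ updates with probability at most $3T\exp(-m^{1/3})$. For $T\le\exp(m^{1/3})/12$, the event $z\le0$ therefore has probability at most $1/4$ under the chain and at least $1/2$ under $\pi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:5}]
Constants here may depend on $\psi$ and $K$.

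{\it Part (a).} The prior is uniform on $(2p)^m$ configurations. We use Maurey's argument \citep{Pisier}. Write $\beta_0$ as the mean of a random element of $\{\pm Ke_j\}$, and average $m$ independent copies. This shows that some configuration has coefficient vector $\beta_*$ with $\E\{{\bf x}'(\beta_*-\beta_0)\}^2\le K^2/m$.

Let $\mathcal L_\omega$ be the likelihood ratio of configuration $\omega$ against $\beta_0$, and let $\mathcal L_*$ be that of $\beta_*$. With $s_0={\bf x}'\beta_0$ and $s_*={\bf x}'\beta_*$, both in $[-K,K]$,
\[
\int f_{\beta_0}^2/f_{\beta_*}\,dy=\exp\{\psi(2s_0-s_*)-2\psi(s_0)+\psi(s_*)\}\le1+C_1(s_0-s_*)^2 .
\]
Thus $\E\mathcal L_*^{-1}\le\exp(C_1K^2n/m)\le\exp(n\varepsilon_n^2/8)$, once the constant in $m$ is large. By Markov's inequality, $\mathcal L_*\ge e^{-n\varepsilon_n^2/4}$ except with probability $e^{-n\varepsilon_n^2/8}$.

Let $\mathcal A$ be the set of configurations with $d_H(\beta,\beta_0)>\varepsilon_n$. Each of them has $\E\mathcal L_\omega^{1/2}=(1-d_H^2/2)^n\le e^{-n\varepsilon_n^2/2}$. Since $(2p)^m=e^{n\varepsilon_n^2/8}$, we have $\sum_{\mathcal A}\mathcal L_\omega^{1/2}\le e^{-n\varepsilon_n^2/4}$ except with probability $e^{-n\varepsilon_n^2/8}$. Outside the two exceptional events,
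\[
\pi(\mathcal A\mid\mathcal D^n)\le\Big(\sum_{\omega\in\mathcal A}\mathcal L_\omega^{1/2}\Big)^2\Big/\mathcal L_*\le e^{-n\varepsilon_n^2/4}.
\]

{\it Part (b).} Assumption (A1) holds with $b=K\sqrt n/m$. By Remark \ref{rm:A3}, (A3) holds with $I=[-K,K]$. For a large constant in $m$, the condition of Theorem \ref{thm:3} is met. We may take $\Lambda=C_2(n+\sum_i|y_i|)$. Each update costs $O(np)$, and $m^{1+\delta_m}=n^{1/2+o(1)}$, which gives the stated bound.
\end{proof}

\end{document}
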